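\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\uv}{\boldsymbol u}
\newcommand{\sfa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}
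\newcommand{\sfm}{\mathsf m}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfx}{\mathsf x}
\newcommand{\sfR}{\mathsf R}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title[Adaptive SGD without smoothness]{High-dimensional limit theorems for adaptive variants of SGD without smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jagannath and Sarangian showed that summary statistics of adaptive, momentum-based SGD follow an ODE in high dimensions. Their theorem requires three derivatives of the search direction and of the loss, and bounded projections of the search direction along the statistics. We prove a limit theorem in which the search direction and the stochastic gradient may both be discontinuous and the projections are unrestricted. The limit is in general a diffusion, and it is an ODE whenever the projected noise is $o(\sqrt p)$ in dimension $p$. We also prove an error bound. In the setting of the earlier theorem it is the closure error plus $O(\sqrt\delta\log(1/\delta))$ at learning rate $\delta$, which is optimal up to the logarithm. As applications we obtain the effective dynamics of Lion, Signum and ADAM with no stabilizing constant, and of two-layer ReLU networks trained with ADAM or MUON.
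\end{abstract}
\maketitle

\section{Introduction}

Most large models are trained by descendants of the stochastic gradient method of Robbins and Monro \cite{RM}. Algorithms such as ADAM \cite{KB} and MUON \cite{Muon} keep moving averages of the gradient and turn them into a search direction by a nonlinear map. This map is often far from smooth. Signum \cite{Signum} and Lion \cite{Lion} take signs, and ADAM is run with a stabilizing constant so small that it is effectively singular at the origin. The gradient itself has jumps as soon as the network has ReLU units. In this paper we find the high-dimensional scaling limits of such algorithms.

For online SGD the theory is well developed. In fixed dimension the small-step limit is the population gradient flow \cite{BMP,KY}. When the dimension grows like the inverse step size, a second-order correction survives. This was found by Saad and Solla \cite{SS} for teacher-student networks. Ben Arous, Gheissari and Jagannath \cite{BGJ} gave a general theorem for finite families of summary statistics, with both ODE and SDE limits. See \cite{CPPS} for general covariances and \cite{GJ} for universality.

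For adaptive algorithms in fixed dimension, ODE limits appear in \cite{BB,DJK}. Fixed-dimensional stochastic approximation with Markovian noise and a discontinuous update was studied by Fort, Moulines, Schreck and Vihola \cite{FMSV}.

In high dimensions, Xiao, Marshall, Agarwala and Paquette \cite{XMAP} treat signSGD without momentum on least squares, and Paquette et al.\ \cite{Phases} treat regularized MUON on matrix least squares. Jagannath, Jones-McCormick and Sarangian \cite{JJS} obtain ODE and SDE limits for general tasks, including ReLU networks, when the direction is linear in the momentum or has no memory. The closest work is that of Jagannath and Sarangian \cite[Theorem 2.6]{JS}, who obtain ODE limits for general tasks and general nonlinear directions. They assume that the direction and the loss have three derivatives, and that the direction has $O(1)$ projections along the statistics. This excludes Signum, Lion and ReLU networks, and it reaches ADAM without a stabilizer only by taking a second limit in the ODE.

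We improve their theorem in three ways (Theorem~\ref{thm:main}).
\begin{enumerate}[leftmargin=*]
\item The search direction and the gradient may be discontinuous. Differentiability is required only of the \emph{law} of each block of the gradient.
\item The projection hypothesis is removed. The limit is a diffusion with a Green--Kubo covariance, which vanishes when the projected noise is $o(\sqrt p)$.
\item The convergence to the ODE is quantitative. In the setting of \cite{JS} the rate is optimal up to one logarithm.
\end{enumerate}

To see the difficulty, note that the parameter moves by about $p^{-1/2}$ during the memory time of the algorithm. This flips a fraction of about $p^{-1/2}$ of the signs in Signum, so it changes the direction by about $p^{1/4}$ in norm, while the drift is needed to accuracy $o(1)$. Pathwise expansion is therefore unavailable. We use the method of averaging \cite{PSV}, with the same first corrector as \cite{JS}, but we separate two uses of regularity. The corrector is a sum of expectations that each involve one block, so its derivatives can be moved onto a density. What remains after the correction is of order one, and a H\"older estimate in mean suffices to average it. No second Poisson equation is needed.

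Several ingredients have precedents. The combination of pathwise and likelihood-ratio derivatives is due to L'Ecuyer \cite{LE}; see \cite{GO} for likelihood ratios in stationary chains. Our oscillation condition is similar to \cite[H4]{FMSV} and to Keller's generalized variation \cite{Keller}. The coupling over a logarithmic window is used for the martingale term in \cite[Section 7]{JS}.

Section~\ref{sec:setup} states the main theorem and Section~\ref{sec:app} its applications. The theorem is proved in Sections~\ref{sec:proof}--\ref{sec:rem}. The applications are proved in Sections~\ref{sec:closure}--\ref{sec:gpm}. Section~\ref{sec:alg} checks the oscillation condition for Lion, Signum and ADAM.

\section{Setup and Main Results}\label{sec:setup}

The data $Y_1,Y_2,\dots$ are i.i.d., the parameter is $\theta\in\RR^p$, and the learning rate is $\delta$. Everything depends on an index $n$, which we usually omit. We assume throughout that $\delta\to0$ and $\delta p=O(1)$.

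\subsection{Adaptive, momentum-based SGD with rough blocks}

Partition $[p]$ into blocks $I$. The momentum lies in $\cX=\prod_I\cX_I$, and the search direction has the form $\rho(x)=(\rho_I(x_I))_I$. Let $B$ be diagonal with entries in $[0,\beta]$, where $\beta\in(0,1)$ is fixed. Each $\cX_I$ is a closed convex cone in a Euclidean space, preserved by $B$ and $1-B$. Given a measurable map $\psi_\theta(Y)\in\cX$, the algorithm is
\begin{equation}\label{eq:alg}
X_\ell=BX_{\ell-1}+(1-B)\psi_{\theta_{\ell-1}}(Y_\ell),\qquad \theta_\ell=\theta_{\ell-1}-\delta\rho(X_\ell).
\end{equation}

We write $\|\cdot\|$ for Euclidean and operator norms, and $|x|_I=\|x_I\|/\sqrt{\#I}$. For a matrix, $x_I$ denotes its rows in block $I$. For random $W$, the $L^r$ norms of $\|W\|$ and $|W|_I$ are $\|W\|_r$ and $\|W\|_{I,r}$. By Minkowski's inequality,
\begin{equation}\label{eq:blocks}
\|W\|_r\le\sqrt p\,\max\nolimits_I\|W\|_{I,r},\qquad r\ge2 .
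\end{equation}
The pair $(\theta_0,X_0)$ is independent of the data, and $\max_I\|X_0\|_{I,8}=O(1)$.

\begin{definition}\label{def:alg}
We require each block to be of one of two types, with $C_\rho$ independent of $n$ and $I$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item On a \emph{smooth} block, $\rho_I$ is $C^3$ near $\cX_I$, and for $x\in\cX$ and $0\le j\le3$,
\[
|\nabla^j\rho(x)[y_1,\dots,y_j]|_I\le C_\rho(1+|x|_I)\,|y_1|_I\cdots|y_j|_I .
\]
\item On a \emph{rough} block, $\rho_I$ is Borel and $|\rho|_I\le C_\rho$.
\end{enumerate}
\end{definition}

In the examples, $g=\nabla_\theta L(\theta,Y)$ is the gradient of a loss and $X_0=0$.

\begin{example}[Smooth rules]\label{ex:smooth}
Condition (i) is the bound in \cite[Definition 2.1]{JS}. By \cite[Proposition 12.3]{JS}, it holds for SGD with momentum (SGD-M) and for ADAM with a fixed $\epsilon>0$. The latter acts on each coordinate by $\psi=(g,g^2)$, $B=\operatorname{diag}(\beta_1,\beta_2)$ and $\rho(m,v)=m/\sqrt{v+\epsilon}$. It also holds for MUON on a $d\times q$ block with $q$ fixed. There $\psi=g$, $B=\beta$ and
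\[
\rho(M)=M\,\sfR(M^\top M/d).
\]
Either $\sfR(S)=(S+\epsilon)^{-1/2}$, or, for Newton--Schulz iterations, $\sfR(S)$ is $t^{-1/2}$ times a fixed polynomial in $S/t$, with $t=\tr S+\epsilon$. In both cases $\epsilon>0$ is fixed, and $\rho$ is Lipschitz uniformly in $d$ \cite[Lemmas 12.1--12.2]{JS}.
\end{example}

\begin{example}[ADAM without a stabilizer]\label{ex:adam}
Let $\beta_1^2<\beta_2<1$, and let $\epsilon=\epsilon_n\ge0$ tend to zero at any speed. We allow $\epsilon\equiv0$, with $\rho=0$ when $v+\epsilon=0$. By Cauchy--Schwarz, the iterates satisfy $m^2\le C_\rho^2v$ with
\[
C_\rho^2=\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\beta_1^2/\beta_2)} .
\]
So we may truncate $\rho$ at $\pm C_\rho$ without changing the algorithm, and the blocks are rough.
\end{example}

\begin{example}[Lion and Signum]\label{ex:lion}
Let $\beta_1,\beta_2\in(0,1)$. On each coordinate take $\psi=(g,g)$, $B=\operatorname{diag}(\beta_2,0)$ and
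\[
\rho(m,g)=\sign\bigl((\beta_1/\beta_2)m+(1-\beta_1/\beta_2)g\bigr).
\]
This is Lion, and $\beta_1=\beta_2$ gives Signum. The direction at step $\ell$ is $\sign(\sum_jc_jg_{\ell-j})$, where $c_0=1-\beta_1$ and $c_j=\beta_1(1-\beta_2)\beta_2^{j-1}$ for $j\ge1$.
\end{example}

We call Examples~\ref{ex:adam} and~\ref{ex:lion} the \emph{rough rules}.

\subsection{Main result}

Let $\uv_n\in C^3(\RR^p;\RR^{k_0})$ be summary statistics, with $k_0$ fixed. Fix an open set $\cO\subseteq\RR^{k_0}$ and open convex sets $A_n\subseteq\RR^p$. For compact $E\subset\cO$ put
\[
E^*=\{\theta\in A_n:\uv_n(\theta)\in E\},\qquad \tau_E=\inf\{\ell\ge0:\theta_\ell\notin E^*\}.
\]
With $\theta$ frozen, the momentum is a Markov chain with kernel $K_\theta$. Its stationary version is $\tilde X_t=\sum_{j\ge0}B^j(1-B)\psi_\theta(Y_{t-j})$, built from two-sided data. Let $\pi_\theta$ be the law of $\tilde X_0$ and let $\bar\rho(\theta)=\pi_\theta\rho$. We write $\partial_e$ for the derivative in $\theta$ along $e$, and
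\[
\osc_{I,\varepsilon}(x)=\sup\{|\rho(y)-\rho(y')|_I:\ y,y'\in\cX,\ |y-x|_I<\varepsilon,\ |y'-x|_I<\varepsilon\}.
\]

\begin{assumption}[Localizability]\label{as:loc}
For each compact $E\subset\cO$ there are $C<\infty$ and $\gamma\in(0,1]$ such that the following hold for all large $n$, all blocks $I$ and all $\theta,\theta'\in E^*$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\|\nabla^j\uv_n(\theta)\|\le C$ for $j=1,2,3$.
\item $\|\psi_\theta(Y)\|_{I,8}\le C$ and $\|\psi_\theta(Y)-\psi_{\theta'}(Y)\|_{I,8}\le C\|\theta-\theta'\|^\gamma$.
\item The block $\psi_{\theta,I}(Y)$ has the same law as $H_\theta(\zeta)\in\cX_I$, where $\zeta$ has a density $\sfp_\theta>0$ with respect to a $\sigma$-finite measure not depending on $\theta$. For each $\zeta$, both $H_\theta(\zeta)$ and $\sfp_\theta(\zeta)$ are $C^2$ in $\theta$ near $E^*$. For unit vectors $e$ and $j=1,2$,
\[
\|\partial_e^jH_\theta(\zeta)\|_{I,8}+\|(\partial_e^j\sfp_\theta/\sfp_\theta)(\zeta)\|_2\le C .
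\]
\item If $I$ is rough, then $H$ does not depend on $\theta$, and $\pi_\theta(\osc_{I,\varepsilon})\le C\varepsilon^\gamma$ for $0<\varepsilon\le1$.
\end{enumerate}
\end{assumption}

The representation in (iii) is chosen separately for each block. For a smooth loss one takes $\zeta=Y$ and $\sfp\equiv1$. For a ReLU network one puts the pre-activations into $\zeta$, so that the jump is never differentiated. Condition (iv) says that the stationary momentum is rarely near a discontinuity of $\rho$. For the rough rules, this oscillation bound follows from a lower bound on the variance of the gradient (Lemma~\ref{lem:osc}).

The corrector, constructed in Section~\ref{sec:poisson}, is
\begin{equation}\label{eq:a}
\sfa(\theta,x)=\sum\nolimits_{h\ge1}\bigl(K_\theta^h\rho(x)-\bar\rho(\theta)\bigr).
\end{equation}
For a vector-valued function $f$ of $\theta$, with Jacobian $\nabla f$, define
\begin{align}
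\sfb^f(\theta,x)&=\delta\bigl(\tfrac12\nabla^2f[\rho,\rho]+\nabla^2f[\rho,\sfa]+\nabla f\,(\nabla_\theta\sfa)\,\rho\bigr),\label{eq:b}\\
\sfm^f(\theta,x,x')&=\nabla f\,\bigl(\rho(x')-\bar\rho(\theta)+\sfa(\theta,x')-\sfa(\theta,x)\bigr),\notag\\
\Psi_n^f(\theta)&=-\nabla f\,\bar\rho+\pi_\theta\sfb^f,\qquad
\Sigma_n^f(\theta)=\delta\,\EE\bigl[\sfm^f(\theta,\tilde X_0,\tilde X_1)^{\otimes2}\bigr].\notag
\end{align}
We drop the superscript when $f=\uv_n$, and we call the last term of \eqref{eq:b} the \emph{response term}. The drift $\Psi_n$ is that of \cite{JS}, whose corrector is $\chi_1=-\nabla\uv_n\,\sfa$. Since the $\sfa$ terms in $\sfm$ telescope, $\Sigma_n$ has the Green--Kubo form
\[
\Sigma_n=\delta\sum\nolimits_{h\in\ZZ}\operatorname{Cov}\bigl(\nabla\uv_n\,\rho(\tilde X_0),\nabla\uv_n\,\rho(\tilde X_h)\bigr).
\]

\begin{assumption}[Closability]\label{as:close}
There are a vector field $\Psi$ and a positive semidefinite matrix field $\Sigma$ on $\cO$, with $\Psi$ and $\Sigma^{1/2}$ locally Lipschitz, such that for every compact $E\subset\cO$,
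\[
\varepsilon_n:=\sup\nolimits_{E^*}\|\Psi_n-\Psi\circ\uv_n\|\to0,\qquad \sup\nolimits_{E^*}\|\Sigma_n-\Sigma\circ\uv_n\|\to0 .
\]
\end{assumption}

\begin{assumption}\label{as:exit}
For every compact $E\subset\cO$ and $T>0$, $\ \PP(\tau_E\le T/\delta,\ \theta_{\tau_E}\notin A_n)\to0$.
\end{assumption}

Two quantities enter the error bound. The first is the size of the projected noise,
\[
s_n=\sqrt\delta\,\sup\nolimits_{\theta\in E^*}\bigl\|\nabla\uv_n\,(\rho(\tilde X_0)-\bar\rho)\bigr\|_2,\qquad \bar s_n=s_n\log(2+1/s_n),
\]
with $\bar s_n=0$ if $s_n=0$. It is always bounded, by \eqref{eq:blocks}. For the second, let $\gamma$ be the exponent of Assumption~\ref{as:loc} on a compact neighbourhood of $E$. Put $\gamma'=1$ if all blocks are smooth and $\gamma'=\gamma/8$ otherwise, and set
\[
\omega_n=\bigl(\sqrt\delta\log(1/\delta)\bigr)^{\gamma\gamma'}.
\]

\begin{theorem}\label{thm:main}
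Consider an algorithm as in Definition~\ref{def:alg} that satisfies Assumption~\ref{as:loc}.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Suppose that Assumptions~\ref{as:close} and~\ref{as:exit} hold, that $\uv_n(\theta_0)\Rightarrow\nu$, and that the solution of
\begin{equation}\label{eq:sde}
d\uv_t=\Psi(\uv_t)\,dt+\Sigma(\uv_t)^{1/2}\,d\mathbf B_t,\qquad \uv_0\sim\nu,
\end{equation}
almost surely exists in $\cO$ on $[0,T]$. Then the linear interpolation of $\uv_n(\theta_\ell)$ at the times $\ell\delta$ converges weakly to $\uv$ in $C([0,T];\RR^{k_0})$.
\item Let $E\subset\cO$ be compact, let $\Psi$ be $L_E$-Lipschitz on $E$, and define $\varepsilon_n$ as above. There is $C<\infty$ such that, for all large $n$, all $T>0$ and every solution of $\dot\uv=\Psi(\uv)$ that stays in $E$ on $[0,T]$,
\[
\EE\max_{\ell\le T/\delta,\ \ell<\tau_E}\|\uv_n(\theta_\ell)-\uv_{\ell\delta}\|
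\le e^{L_ET}\Bigl(\EE\|\uv_n(\theta_0)-\uv_0\|+C(1+T)(\varepsilon_n+\bar s_n+\omega_n)\Bigr).
\]
Moreover $\sup_{E^*}\|\Sigma_n\|\le C\bar s_n^2$. So one may take $\Sigma=0$ in \textup{(a)} if $s_n\to0$ for every $E$.
\end{enumerate}
\end{theorem}

We now compare this with \cite[Theorem 2.6]{JS}. In that setting $\cO=\RR^{k_0}$, all blocks are smooth, and Assumption~\ref{as:loc}(i), Assumption~\ref{as:exit} and $\varepsilon_n\to0$ hold. Further, $\psi_i=\Xi(\partial_iL)$ with $\Xi$ of quadratic growth, $\partial_iL$ and its first two directional derivatives are bounded in $L^{16}$, and $\|\nabla\uv_n\,\rho(\tilde X_0)\|_4=O(1)$.

We read that theorem with four conventions that its statement leaves implicit: $|\Xi^{(j)}(z)|\le C(1+|z|)^{2-j}$ for $j\le2$; $X_0$ has bounded moments; the ODE has a solution on $[0,T]$; and $A_n$ is convex, as it is in every example there. Some condition of the last kind is needed. If $A_n$ were a union of tiny balls around the points of a deterministic trajectory, the hypotheses would not control the change of $\uv_n$ from one ball to the next.

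\begin{corollary}\label{cor:JS}
In the setting of \cite[Theorem 2.6]{JS}, both parts of Theorem~\ref{thm:main} apply, with $\Sigma=0$ and $\bar s_n+\omega_n=O(\sqrt\delta\log(1/\delta))$. Convergence to the ODE persists if the projection bound $O(1)$ is relaxed to $o(\sqrt p)$.
\end{corollary}

\begin{proof}
Take $\zeta=Y$, $\sfp\equiv1$ and $H_\theta=\psi_{\theta,I}$. The chain rule and H\"older's inequality give Assumption~\ref{as:loc}(iii) and the moment bound in (ii). Integrating along segments, as explained after \eqref{eq:segment}, gives the rest of (ii) with $\gamma=1$. The two projection bounds give $s_n=O(\sqrt\delta)$ and $s_n\to0$, respectively.
\end{proof}

\begin{remark}[Sharpness]
Run online SGD with $\delta=1/p$ on $L=\langle\theta,Y\rangle$, where $Y$ has standard Gaussian entries with common correlation $r\in[0,1]$. Take $u=p^{-1/2}\sum_i\theta_i$. Then $\Psi_n=0$, $s_n^2=r+(1-r)\delta$, and $u(\theta_\ell)-u(\theta_0)\sim\cN(0,\ell\delta s_n^2)$. The case $r=0$ shows that the rate in Corollary~\ref{cor:JS} is optimal up to the logarithm. For fixed $r>0$ the limit is a Brownian motion, so $o(\sqrt p)$ cannot be relaxed to $O(\sqrt p)$.
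\end{remark}

\begin{remark}[Scope]
We do not claim that the exponent $\gamma\gamma'$ is optimal for non-smooth problems. The diffusion \eqref{eq:sde} concerns statistics with bounded gradients, so it does not describe statistics magnified by $\sqrt p$ near a fixed point; a sequel on diffusive limits is announced in \cite{JS}. Our applications do not include MUON with $\epsilon=0$.
\end{remark}

\section{Applications: Sign Methods and ReLU Networks}\label{sec:app}

We take the data models of \cite{JS} and drop their smoothness. In both, $\delta=c_\delta/d$ with $c_\delta>0$, and $\theta=(\theta^1,\dots,\theta^q,w)$ with $\theta^a\in\RR^d$ and $w\in\RR^s$. Let $\theta_*^1,\dots,\theta_*^{q_*}$ be deterministic and orthonormal, with $q,q_*,s$ fixed. Put
\[
V=(\theta^1,\dots,\theta^q,\theta_*^1,\dots,\theta_*^{q_*}),\qquad G=V^\top V,\qquad \uv=(G,w),
\]
where only the non-constant entries of $G$ are kept. Let $v_i\in\RR^{q+q_*}$ be the $i$th row of $V$. We call the initialization \emph{delocalized} if $\max_i\|v_i(\theta_0)\|\to0$ in probability. Unlike in \cite{JS}, no rate is required.

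\begin{example}[Spiked Tensor PCA]\label{ex:pca}
Here $q=q_*=1$ and $s=0$. For fixed $k\ge2$ and $\lambda>0$, let $Y=\lambda\theta_*^{\otimes k}+W$, where $W$ is a centred Gaussian tensor with $\EE\langle W,x^{\otimes k}\rangle\langle W,y^{\otimes k}\rangle=\langle x,y\rangle^k$. The loss is $\|Y-\theta^{\otimes k}\|_F^2$. The statistics are $m=\langle\theta,\theta_*\rangle$ and $R^2=\|\theta\|^2$, and $\cO=\{R^2>0\}$.
\end{example}

\begin{example}[Piecewise smooth Gaussian projective models]\label{ex:gpm}
Let $Y=(J,\sfx)$ with $\sfx=\mu^J+\sigma Z$. The label $J$ has a fixed law on a finite set, $Z\sim\cN(0,I_d)$ is independent of $J$, and $\sigma>0$. Each $\mu^j$ is a fixed linear combination of the $\theta_*^b$. The loss is $\Upsilon(P,w,J)$ with $P=V^\top\sfx$.

We assume that finitely many affine hyperplanes cut $\RR^{q+q_*}$ into open cells, and that $\Upsilon(z,w,j)$ is $C^3$ in $(z,w)$ for $z$ in each cell. Its derivatives of orders one to three grow at most polynomially in $z$, locally uniformly in $w$. We set them to zero on the hyperplanes. The first-layer gradient is $\sfx\alpha^\top$, where $\alpha=(\partial_{z_a}\Upsilon(P,w,J))_{a\le q}$. We take $\cO=\{G\succ0\}$. This class contains Gaussian XOR with a two-layer ReLU network, ReLU teacher-student networks, and linear classification with the hinge or logistic loss.
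\end{example}

\subsection{Comparing rough rules on Tensor PCA}

Feed a rough rule (with $\epsilon=0$ for ADAM) the i.i.d.\ standard Gaussian gradients $(\xi_t)_{t\in\ZZ}$, and let $(D_t)$ be the resulting stationary directions. Define
\[
\kappa_1=\sum\nolimits_{j\ge0}\EE[D_0\xi_{-j}],\qquad \kappa_2=\sum\nolimits_{h\in\ZZ}\EE[D_0D_h].
\]

\begin{proposition}\label{prop:pca}
Run a rough rule on Example~\ref{ex:pca} from a delocalized initialization with $\uv(\theta_0)\Rightarrow\nu$ and $\nu(\cO)=1$. On every interval $[0,T]$, the statistics converge weakly to the solution of
\begin{equation}\label{eq:pca}
\dot m=\frac{\sqrt k\,\kappa_1}{R^{k-1}}\bigl(\lambda m^{k-1}-R^{2k-2}m\bigr),\qquad
\frac{d}{dt}R^2=\frac{2\sqrt k\,\kappa_1}{R^{k-1}}\bigl(\lambda m^k-R^{2k}\bigr)+c_\delta\kappa_2
\end{equation}
started from $\nu$. We have $\kappa_1>0$ and $\kappa_2\ge\kappa_1^2$. For Lion and Signum,
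\[
\kappa_1=\sqrt{\frac2\pi}\,\frac{\sum_jc_j}{(\sum_jc_j^2)^{1/2}},\qquad
\kappa_2=\frac2\pi\sum_{h\in\ZZ}\arcsin\frac{\sum_jc_jc_{j+|h|}}{\sum_jc_j^2}.
\]
\end{proposition}

For ADAM, \eqref{eq:pca} is the equation obtained in \cite[Corollary 8.2]{JS} by sending first $d\to\infty$ and then $\epsilon\downarrow0$. The two limits therefore commute. The cross-over and edge of stability analysis of that equation in \cite[Section 3]{JS} thus concerns the unstabilized algorithm itself.

With $\kappa_1=\kappa_2=1$, \eqref{eq:pca} is the limit of normalized SGD \cite{JJS}. Substitute $t'=\kappa_1t$ and $c_\delta'=c_\delta\kappa_2/\kappa_1$. Then every rough rule traces a curve of normalized SGD, and it uses $\kappa_2/\kappa_1^2\ge1$ times as many samples to do so. For Signum with momentum $\beta$ this factor is $\frac{1-\beta}{1+\beta}\sum_h\arcsin\beta^{|h|}$. It tends to $\pi/2$ as $\beta\downarrow0$, and to $\int_0^\infty\arcsin(e^{-t})\,dt=\frac\pi2\log2\approx1.09$ as $\beta\uparrow1$. Momentum recovers most of what is lost by taking signs, but not all of it.

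\subsection{Networks with non-smooth activations}

Given $(G,w)$, let $(J_t,P_t)_{t\in\ZZ}$ be i.i.d.\ copies of $(J,P)$, whose law depends only on $G$. Let $\alpha_t$ be the corresponding values of $\alpha$, and let $\xi_t$ be independent standard Gaussians. For a coordinatewise rule, let $D_t\in\RR^q$ be the stationary directions produced by the gradients $\sigma\xi_t\alpha_t$, with $\epsilon=0$ in Example~\ref{ex:adam}. For MUON put $b_j=(1-\beta)\beta^j$ and
\[
D_t=\sfR(C_t)\sum\nolimits_{j\ge0}b_j\sigma\xi_{t-j}\alpha_{t-j},\qquad C_t=\sigma^2\sum\nolimits_{j\ge0}b_j^2\alpha_{t-j}\alpha_{t-j}^\top .
\]
Let $\bar\rho_w$ be the stationary mean of the second-layer direction, and set
\begin{equation}\label{eq:FD}
F=\sigma^{-1}\sum\nolimits_{j\ge0}\EE[\xi_{-j}D_0P_{-j}^\top],\qquad \cD=\sum\nolimits_{h\in\ZZ}\EE[D_0D_h^\top].
\end{equation}

\begin{proposition}\label{prop:gpm}
Consider Example~\ref{ex:gpm} in either of the following cases.
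\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The first layer uses SGD-M, ADAM or MUON, and the second uses SGD-M or ADAM, all as in Example~\ref{ex:smooth}.
\item The first layer uses a rough rule, $s=0$, and no entry of $\alpha$ is almost surely zero.
\end{enumerate}
Suppose that $\uv(\theta_0)\Rightarrow\nu$. Unless the first layer uses MUON, suppose that the initialization is delocalized. Then the statistics converge weakly on $[0,T]$ to the solution, started from $\nu$, of
\begin{equation}\label{eq:gpm}
\dot G_{ab}=-F_{ab}-F_{ba}+c_\delta\cD_{ab}\ \ (a,b\le q),\qquad \dot G_{ab}=-F_{ab}\ \ (a\le q<b),\qquad \dot w=-\bar\rho_w,
\end{equation}
provided that this solution almost surely exists with $G_t\succ0$ on $[0,T]$.
\end{proposition}

For smooth losses and smooth rules these are the equations of \cite[Section 9]{JS}. Case (i) includes the hybrid of MUON and ADAM on Gaussian XOR with ReLU units, which is simulated in \cite{JS} with a softplus approximation.

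\section{Proof of Dynamics}\label{sec:proof}

Fix a compact $E\subset\cO$ and a compact neighbourhood $E'\subset\cO$ of it. Put $U=\{\theta\in A_n:\uv_n(\theta)\in\operatorname{int}E'\}$, $\tau=\tau_E$ and $N=\lceil T/\delta\rceil$. Constants do not depend on $n$ or $T$. There is $r_0>0$ such that
\begin{equation}\label{eq:segment}
\theta\in E^*,\quad\theta'\in A_n,\quad\|\theta'-\theta\|\le r_0\quad\Longrightarrow\quad[\theta,\theta']\subset U .
\end{equation}
Indeed, the segment lies in $A_n$, and $\uv_n$ moves by at most $Cr_0$ before the segment leaves $U$. It follows that Lipschitz and Taylor bounds that hold along segments in $U$ hold, with a larger constant, between any two points of $E^*$. For points more than $r_0$ apart, they follow from the bounds on the function and its derivatives.

We freeze the parameter just before it exits. Let $\vartheta_\ell=\theta_\ell$ for $\ell<\tau$, and $\vartheta_\ell=\vartheta_{\ell-1}$ afterwards. If $\tau=0$, let $\vartheta_\ell$ be a fixed point of $E^*$, which we may assume is nonempty. From now on $X_\ell$ denotes the momentum driven by $\vartheta_{\ell-1}$. It agrees with the true momentum for $\ell\le\tau$. Let $(\cF_\ell)$ be the filtration of the initial state and the data. The process $\vartheta_\ell$ is adapted and lies in $E^*$. Assumption~\ref{as:loc}(ii) and \eqref{eq:blocks} therefore give
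\begin{equation}\label{eq:mom}
\|X_\ell\|_{I,8}\le C,\qquad \|X_\ell\|_8+\|\rho(X_\ell)\|_8\le C\sqrt p,\qquad \|\vartheta_\ell-\vartheta_{\ell-1}\|_8\le C\sqrt\delta .
\end{equation}
In particular, by Markov's inequality,
\begin{equation}\label{eq:step}
\PP\bigl(\max\nolimits_{\ell\le N}\delta\|\rho(X_\ell)\|>\delta^{1/4}\bigr)\le CN\delta^2\to0\qquad\text{for fixed }T.
\end{equation}

\subsection{Step 1: Method of Averaging}

Let $f$ be a $C^3$ function of $\theta$ with values in a space of fixed dimension. Assume that $f$ and its first three derivatives are bounded on $U$, uniformly in $n$. Put $\chi=-\nabla f\,\sfa$ and $\sfm_\ell=\sfm^f(\vartheta_{\ell-1},X_{\ell-1},X_\ell)$.

Lemma~\ref{lem:corr} below gives $K_\theta(\rho+\sfa)=\bar\rho+\sfa$, so the $\sfm_\ell$ are martingale differences. It also shows that $\chi(\cdot,x)$, its gradient, and the Lipschitz constant of its gradient are at most $C(\sqrt p+\|x\|)$. Let $1\le\ell<\tau$, and abbreviate $\theta=\theta_{\ell-1}$ and $\rho=\rho(X_\ell)$. Then
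\begin{align*}
f(\theta_\ell)-f(\theta)&=-\delta\nabla f\,\rho+\tfrac12\delta^2\nabla^2f[\rho,\rho]+O(\delta^3\|\rho\|^3),\\
\delta\chi(\theta_\ell,X_\ell)-\delta\chi(\theta,X_\ell)&=\delta^2\bigl(\nabla^2f[\rho,\sfa]+\nabla f(\nabla_\theta\sfa)\rho\bigr)+O\bigl(\delta^3(\sqrt p+\|X_\ell\|)\|\rho\|^2\bigr),\\
\delta\chi(\theta,X_\ell)-\delta\chi(\theta,X_{\ell-1})&=\delta\nabla f\,(\rho-\bar\rho)-\delta\sfm_\ell .
\end{align*}
Adding the three lines and summing over the steps gives, for $\ell<\tau$,
\begin{equation}\label{eq:decomp}
f(\theta_\ell)=f(\theta_0)+\delta\sum_{j=1}^\ell\Psi_n^f(\theta_{j-1})-\delta\sum_{j=1}^\ell\sfm_j+\cR_\ell .
\end{equation}
Here, with $\|r_j\|\le C\delta^3(\sqrt p+\|X_j\|)^3$,
\begin{equation}\label{eq:R}
\cR_\ell=\delta\chi(\vartheta_0,X_0)-\delta\chi(\vartheta_\ell,X_\ell)+\delta\sum_{j=1}^\ell\bigl(\sfb^f(\vartheta_{j-1},X_j)-\pi_{\vartheta_{j-1}}\sfb^f\bigr)+\sum_{j=1}^\ell r_j .
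\end{equation}
Define $s_n^f$ and $\bar s_n^f$ as before, with $f$ in place of $\uv_n$. The next estimates are proved in Section~\ref{sec:rem}.

\begin{proposition}\label{prop:rem}
Under Assumption~\ref{as:loc}, $\|\sfm_\ell\|_4\le C\sqrt p$, $\ \sup_{E^*}\|\Sigma_n^f\|\le C(\bar s_n^f)^2$, and
\begin{gather}
\EE\max_{\ell\le N,\ \ell<\tau}\|\cR_\ell\|\le C(1+T)\bigl(\omega_n+\min\{\bar s_n^f,\delta^{3/8}\}\bigr),\label{eq:rem1}\\
\EE\max_{\ell\le N}\Bigl\|\delta\sum\nolimits_{j\le\ell}\sfm_j\Bigr\|\le C(1+T)(\omega_n+\bar s_n^f),\label{eq:rem2}\\
\EE\max_{\ell\le N}\Bigl\|\sum\nolimits_{j\le\ell}\bigl(\delta^2\EE[\sfm_j^{\otimes2}\mid\cF_{j-1}]-\delta\Sigma_n^f(\vartheta_{j-1})\bigr)\Bigr\|\le C(1+T)\omega_n.\label{eq:rem3}
\end{gather}
\end{proposition}

\subsection{Step 2: The Error Bound}

Take $f=\uv_n$. The ODE solution satisfies $\uv_{\ell\delta}=\uv_0+\delta\sum_{j<\ell}\Psi(\uv_{j\delta})+O(T\delta)$. Subtract this from \eqref{eq:decomp} and put $e_\ell=\|\uv_n(\theta_\ell)-\uv_{\ell\delta}\|$. For $\ell<\tau$ with $\ell\le T/\delta$,
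\[
e_\ell\le e_0+L_E\delta\sum\nolimits_{j<\ell}e_j+T\varepsilon_n+CT\delta+\Bigl\|\delta\sum\nolimits_{j\le\ell}\sfm_j\Bigr\|+\|\cR_\ell\| .
\]
Gr\"onwall's inequality and Proposition~\ref{prop:rem} prove Theorem~\ref{thm:main}(b).

\subsection{Step 3: Identification of the Limit}

We use the following special case of \cite[Theorem 7.4.1]{EK}. Let $\hat\Psi$ and $\hat\Sigma^{1/2}$ be bounded and Lipschitz. Let
\[
Z_\ell=Z_{\ell-1}+\delta\hat\Psi(Z_{\ell-1})+M_\ell,\qquad Z_0\Rightarrow\nu,
\]
where the $M_\ell$ are martingale differences with $\|M_\ell\|_4\le C\sqrt\delta$. Suppose that
\[
\sum\nolimits_{j\le\ell}\bigl(\EE[M_j^{\otimes2}\mid\cF_{j-1}]-\delta\hat\Sigma(Z_{j-1})\bigr)\to0
\]
in probability, uniformly for $\ell\delta$ in bounded sets. Then $Z_{\lfloor t/\delta\rfloor}$ converges weakly to the diffusion $\hat\uv$ with coefficients $\hat\Psi,\hat\Sigma$ and initial law $\nu$.

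Fix $\varepsilon>0$. Choose a compact $E_0\subset\cO$ that contains the path of \eqref{eq:sde} on $[0,T]$ with probability at least $1-\varepsilon$. Choose $E$ with $E_0\subset\operatorname{int}E$. Obtain $\hat\Psi$ and $\hat\Sigma^{1/2}$ by multiplying $\Psi$ and $\Sigma^{1/2}$ by a smooth cutoff that equals one on $E$ and has compact support in $\cO$. By pathwise uniqueness, $\hat\uv=\uv$ on $[0,T]$ whenever $\uv$ stays in $E_0$.

Take $Z_0=\uv_n(\theta_0)$. Put $M_\ell=-\delta\sfm_\ell$ for $\ell\le\tau$, and $M_\ell=\sqrt\delta\,\hat\Sigma^{1/2}(Z_{\ell-1})\xi_\ell$ for $\ell>\tau$. The $\xi_\ell$ are independent standard Gaussian vectors, adjoined to the filtration. By \eqref{eq:decomp}, \eqref{eq:rem1}, Assumption~\ref{as:close} and Gr\"onwall's inequality, for every fixed horizon,
\begin{equation}\label{eq:Zclose}
\max\nolimits_{\ell\le N,\ \ell<\tau}\|Z_\ell-\uv_n(\theta_\ell)\|\to0\quad\text{in probability.}
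\end{equation}
Together with \eqref{eq:rem3} and Assumption~\ref{as:close}, this verifies the bracket condition. Hence $Z\Rightarrow\hat\uv$.

It remains to bound $\PP(\tau\le N)$. On this event, Assumption~\ref{as:exit} gives $\theta_\tau\in A_n$ up to a set of vanishing probability, and so $\uv_n(\theta_\tau)\notin E$. By \eqref{eq:segment}, \eqref{eq:step} and \eqref{eq:Zclose}, $Z_{(\tau-1)\vee0}$ is then within $o(1)$ of the complement of $E$. The portmanteau theorem gives $\limsup\PP(\tau\le N)\le\varepsilon$. Since $\varepsilon$ is arbitrary, \eqref{eq:Zclose} proves Theorem~\ref{thm:main}(a). \qed

\section{Well-posedness of the Poisson equation}\label{sec:poisson}

Fix one block and drop it from the notation, so that $|\cdot|=|\cdot|_I$. In this section $U$ may be any open subset of a Euclidean space on which Assumption~\ref{as:loc}(iii)--(iv) and the moment bound in (ii) hold. Constants depend only on the constants in those conditions, on $C_\rho$ and on $\beta$.

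Under $\EE_\theta$, let $\zeta_0,\zeta_1,\dots$ be i.i.d.\ with density $\sfp_\theta$. For a function $\Delta_\theta(\zeta_0,\dots,\zeta_{h-1})$ that is $C^2$ in $\theta$, put
\[
[\Delta]_\theta=\sup_{\|e\|=1}\sum\nolimits_{j=0}^2\bigl(\EE_\theta|\partial_e^j\Delta_\theta|^2\bigr)^{1/2}.
\]
No regularity in $\zeta$ is required.

\begin{lemma}\label{lem:diff}
If $\sup_U[\Delta]_\theta<\infty$, then $\phi(\theta)=\EE_\theta\Delta_\theta$ is $C^1$ on $U$, and
\begin{equation}\label{eq:LR}
\partial_e\phi=\EE_\theta\Bigl[\partial_e\Delta_\theta+\Delta_\theta\sum\nolimits_{j<h}\partial_e\log\sfp_\theta(\zeta_j)\Bigr].
\end{equation}
Moreover $|\phi|+|\nabla\phi|\le Ch[\Delta]_\theta$, and $\nabla\phi$ is Lipschitz along segments in $U$ with constant $Ch^2\sup_U[\Delta]_\theta$.
\end{lemma}

\begin{proof}
Let $\mathsf P_\theta=\prod_{j<h}\sfp_\theta(\zeta_j)$. By independence, $\partial_e^j\mathsf P_\theta/\mathsf P_\theta$ has $L^2$ norm at most $Ch^j$ for unit $e$ and $j=1,2$. Cauchy--Schwarz gives $\int|\partial_e^j(\Delta_\theta\mathsf P_\theta)|\le Ch^j[\Delta]_\theta$. Mixed second derivatives obey the same bound by polarization. Put $\phi_e=\int\partial_e(\Delta_\theta\mathsf P_\theta)$, which is the right side of \eqref{eq:LR}. Along segments in $U$, Fubini's theorem gives
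\[
\phi(\theta+e)-\phi(\theta)=\int_0^1\phi_e(\theta+te)\,dt,\qquad
|\phi_e(\theta+e')-\phi_e(\theta)|\le Ch^2\|e\|\|e'\|\sup\nolimits_U[\Delta]_\theta .
\]
All the claims follow.
\end{proof}

For $h\le\infty$ let $N_h=\sum_{j<h}B^j(1-B)H_\theta(\zeta_j)$. Then $N_\infty\sim\pi_\theta$ and $K_\theta^h\rho(x)=\EE_\theta\rho(N_h+B^hx)$. Define
\[
\Delta_h=\rho(N_{h+1})-\rho(N_h),\qquad \Delta_h^{x,y}=\rho(N_h+B^hx)-\rho(N_h+B^hy).
\]

\begin{lemma}\label{lem:corr}
There is $\varrho<1$ such that the following hold for $\theta\in U$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $[\Delta_h]_\theta+\|\rho(N_h)-\rho(N_\infty)\|_{I,2}\le C\varrho^h$ and $[\Delta_h^{x,0}]_\theta\le C\varrho^h(1+|x|)$. Hence
\[
|K_\theta^h\rho(x)-\bar\rho|\le C\varrho^h(1+|x|),
\]
the series \eqref{eq:a} converges, $\pi_\theta\sfa=0$, and $K_\theta(\rho+\sfa)=\bar\rho+\sfa$.
\item The map $\theta\mapsto\sfa(\theta,x)$ is $C^1$. The norms $|\sfa|$ and $|\nabla_\theta\sfa|$, and the Lipschitz constant of $\nabla_\theta\sfa$ along segments in $U$, are at most $C(1+|x|)$. The same holds for $\bar\rho$ with the bound $C$.
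\item Let $\tilde X\sim\pi_\theta$, and let $X$ be any $\cX$-valued random variable with $\|X-\tilde X\|_{I,8}\le\varepsilon$. For each $\phi\in\{\rho,\ \sfa(\theta,\cdot),\ \nabla_\theta\sfa(\theta,\cdot)\}$,
\[
\|\phi(X)-\phi(\tilde X)\|_{I,4}\le\begin{cases}C\varepsilon&\text{on a smooth block,}\\ C\varepsilon^{\gamma/8}&\text{on a rough block.}\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\le2$ and unit $e$, we have $\|\partial_e^jN_h\|_{I,8}\le C$ and $\|\partial_e^j(N_{h+1}-N_h)\|_{I,8}\le C\beta^h$.

\emph{(a), smooth blocks.} In the norms of Definition~\ref{def:alg}, for $j\le2$,
\begin{equation}\label{eq:lip}
|\nabla^j\rho(z)-\nabla^j\rho(z')|\le C(1+|z'|)\,|z-z'| .
\end{equation}
This follows from the mean value theorem if $|z-z'|\le1$, and from the growth bound otherwise. Expand $\partial_e^j\Delta_h$ and $\partial_e^j\Delta_h^{x,y}$ by the chain rule and apply \eqref{eq:lip}. Each term has at most four random factors, each controlled in $L^8$. Therefore
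\begin{equation}\label{eq:smoothxy}
[\Delta_h]_\theta\le C\beta^h,\qquad[\Delta_h^{x,y}]_\theta\le C\beta^h(1+|y|)\,|x-y| .
\end{equation}
The bound on $\rho(N_h)-\rho(N_\infty)$ also follows from \eqref{eq:lip}.

\emph{(a), rough blocks.} Suppose that $\tilde X\sim\pi_\theta$ and $\EE|X-\tilde X|\le\varepsilon\le1$. Splitting on the event $|X-\tilde X|<\sqrt\varepsilon$ gives
\begin{equation}\label{eq:rough}
\EE|\rho(X)-\rho(\tilde X)|\le\pi_\theta(\osc_{I,\sqrt\varepsilon})+2C_\rho\sqrt\varepsilon\le C\varepsilon^{\gamma/2}.
\end{equation}
Since $\rho$ is bounded, the final bound holds for $\varepsilon>1$ too, and it holds for the second and fourth moments. Taking $\tilde X=N_\infty$ yields
\[
\|\rho(N_h+B^hx)-\rho(N_\infty)\|_{I,2}\le C\bigl(\beta^h(1+|x|)\bigr)^{\gamma/4}.
\]
As $H$ does not depend on $\theta$, the brackets in (a) are plain $L^2$ norms. This proves (a) with $\varrho=\beta^{\gamma/4}$.

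\emph{(b)} By (a), we may rearrange the series as
\begin{equation}\label{eq:series}
\bar\rho=\rho(0)+\sum_{h\ge0}\EE_\theta\Delta_h,\qquad
\sfa(\theta,x)=\sum_{h\ge1}\EE_\theta\Delta_h^{x,0}-\sum_{h\ge1}h\,\EE_\theta\Delta_h .
\end{equation}
Apply Lemma~\ref{lem:diff} to each term, and use $\sum_hh^3\varrho^h<\infty$.

\emph{(c)} For $\phi=\rho$ this follows from \eqref{eq:lip} or \eqref{eq:rough}. For the other two choices, \eqref{eq:series} and Lemma~\ref{lem:diff} give
\[
|\phi(x)-\phi(y)|\le C\sum\nolimits_{h\ge1}h\,[\Delta_h^{x,y}]_\theta .
\]
On a smooth block, conclude by \eqref{eq:smoothxy} and H\"older's inequality. On a rough block, take the $\zeta_j$ independent of $(X,\tilde X)$. Then $N_h+B^h\tilde X$ again has law $\pi_\theta$, and it is within $\beta^h\varepsilon$ of $N_h+B^hX$ in $L^1$. By Jensen's inequality and \eqref{eq:rough},
\[
\EE\,[\Delta_h^{X,\tilde X}]_\theta^4\le C(\beta^h\varepsilon)^{\gamma/2}.
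\]
Take fourth roots and sum over $h$.
\end{proof}

\section{Controlling the remainder and the martingale}\label{sec:rem}

Let $\Lambda=1+\lceil\log(1/\delta)/\log(1/\beta)\rceil$, so that $\beta^{\Lambda-1}\le\delta$. For each $\ell\ge\Lambda$, build a stationary chain $\tilde X^{(\ell)}$ with its parameter frozen at $\vartheta_{\ell-\Lambda}$. It uses the true data $Y_j$ for $j>\ell-\Lambda$, and a fresh independent sequence as its earlier past. We adjoin that sequence to the filtration at time $\ell$. Put
\[
W_\ell=(\vartheta_{\ell-1},X_{\ell-1},X_\ell),\qquad \tilde W_\ell=(\vartheta_{\ell-\Lambda},\tilde X^{(\ell)}_{\ell-1},\tilde X^{(\ell)}_\ell).
\]

\begin{lemma}\label{lem:window}
Let $\phi(\theta,x,x')$ be one of $\sfb^f(\theta,x')$, $\sqrt\delta\,\chi(\theta,x)$, $\sqrt\delta\,\sfm^f$ and $\delta(\sfm^f)^{\otimes2}$. Let $\bar\phi(\theta)=\EE\phi(\theta,\tilde X_0,\tilde X_1)$. Then $\bar\phi$ is bounded on $E^*$, $\|\phi(W_\ell)\|_4\le C$ for all $\ell$, and
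\begin{gather}
\|\phi(W_\ell)-\phi(\tilde W_\ell)\|_2\le C\omega_n\qquad(\ell\ge\Lambda),\label{eq:window}\\
\EE\max_{\ell\le N}\Bigl\|\delta\sum\nolimits_{j\le\ell}\bigl(\phi(W_j)-\bar\phi(\vartheta_{j-1})\bigr)\Bigr\|\le C(1+T)\omega_n .\label{eq:avg}
\end{gather}
\end{lemma}

\begin{proof}
Let $\eta=\Lambda\sqrt\delta$. By \eqref{eq:mom}, $\|\vartheta_j-\vartheta_{\ell-\Lambda}\|_8\le C\eta$ throughout the window. Subtract the two momentum recursions and apply Assumption~\ref{as:loc}(ii) conditionally on the past. For $j\in\{\ell-1,\ell\}$ this gives
\begin{equation}\label{eq:Xclose}
\|X_j-\tilde X_j^{(\ell)}\|_{I,8}\le C\beta^{\Lambda-1}+C\eta^\gamma\le C\eta^\gamma .
\end{equation}

Each $\phi$ is a sum of products. Each product consists of bounded factors $\nabla f$ or $\nabla^2f$, and of at most two factors from the list
\[
\sqrt\delta\,\rho,\qquad\sqrt\delta\,\bar\rho,\qquad\sqrt\delta\,\sfa,\qquad\sqrt\delta\,\nabla_\theta\sfa .
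\]
By Lemma~\ref{lem:corr}(b), \eqref{eq:blocks} and $\delta p=O(1)$, the listed factors are bounded in $L^8$, both along the trajectory and in stationarity. This gives the bounds on $\phi(W_\ell)$ and $\bar\phi$.

Now pass from $W_\ell$ to $\tilde W_\ell$ in two moves. Changing the parameter changes each factor by at most $C\eta$ in $L^4$, by Lemma~\ref{lem:corr}(b). Changing the momentum then changes it by at most $C\eta^{\gamma\gamma'}$ in $L^4$. To see this, apply Lemma~\ref{lem:corr}(c) conditionally on $\cF_{\ell-\Lambda}$, and use Jensen's inequality, \eqref{eq:Xclose} and \eqref{eq:blocks}. H\"older's inequality proves \eqref{eq:window}.

For \eqref{eq:avg}, discarding the first $\Lambda$ terms costs $C\delta\Lambda$. Replacing $\bar\phi(\vartheta_{j-1})$ by $\bar\phi(\vartheta_{j-\Lambda})$ only shifts the index of summation, so it also costs $C\delta\Lambda$. Replacing $W_j$ by $\tilde W_j$ costs $C(1+T)\omega_n$. The remaining summands $\phi(\tilde W_j)-\bar\phi(\vartheta_{j-\Lambda})$ are bounded in $L^2$, $\cF_j$-measurable and centred given $\cF_{j-\Lambda}$. Along each residue class modulo $\Lambda$ they are martingale differences. By Doob's inequality they contribute at most $C\delta\Lambda(1+N/\Lambda)^{1/2}\le C(1+T)\omega_n$.
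\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rem}]
The bound on $\|\sfm_\ell\|_4$ follows from \eqref{eq:mom} and Lemma~\ref{lem:corr}(b). Let $\varphi=\nabla f\,(\rho-\bar\rho)$. Then $\chi=-\sum_{h\ge1}K_\theta^h\varphi$ and $\sfm^f=\varphi(x')-\chi(x')+\chi(x)$. Since $K_\theta$ contracts $L^2(\pi_\theta)$, Lemma~\ref{lem:corr}(a) gives
\[
\sqrt\delta\,\|\chi\|_{L^2(\pi_\theta)}\le\sum\nolimits_{h\ge1}\min\{s_n^f,C\varrho^h\}\le C\bar s_n^f .
\]
The same bound follows for $\sqrt\delta\,\sfm^f$ in stationarity, which proves the claim on $\Sigma_n^f$. By Lemma~\ref{lem:window}, for $\phi=\sqrt\delta\,\chi$ and for $\phi=\sqrt\delta\,\sfm^f$,
\begin{equation}\label{eq:squares}
\delta\sum\nolimits_{\ell\le N+1}\|\phi(W_\ell)\|_2^2\le C\delta\Lambda+C(1+T)(\bar s_n^f+\omega_n)^2 .
\end{equation}
Doob's inequality now gives \eqref{eq:rem2}.

In \eqref{eq:R}, the first sum is controlled by \eqref{eq:avg}, and $\sum_j\EE\|r_j\|\le C(1+T)\sqrt\delta$ by \eqref{eq:mom}. For the endpoint terms, bound $\max_{\ell\le N}\delta\|\chi(\vartheta_\ell,X_\ell)\|$ by the $\ell^2$ norm of this sequence and use \eqref{eq:squares}. Alternatively, bound it by the $\ell^8$ norm and use \eqref{eq:mom}, which gives $C\sqrt\delta\,(N+1)^{1/8}$. The smaller of the two bounds yields \eqref{eq:rem1}.

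Finally, \eqref{eq:avg} with $\phi=\delta(\sfm^f)^{\otimes2}$ is \eqref{eq:rem3} without the conditional expectation. The difference between the two sums is a martingale whose increments are $O(\delta)$ in $L^2$. It contributes at most $C\delta\sqrt N$.
\end{proof}

\section{Closure and delocalization for coordinatewise rules}\label{sec:closure}

We use the notation of Section~\ref{sec:app}. Suppose that the first layer uses one of the coordinatewise rules of Examples~\ref{ex:smooth}--\ref{ex:lion}, and that the second layer uses a smooth one. These rules are odd: negating all gradients negates the direction. We take as blocks the $d$ rows of the first layer, together with $w$. Let $g_i\in\RR^q$ be the $i$th row of the gradient. Both data models will be shown to have the following properties, uniformly for $\uv$ in a compact subset of $\cO$ and for small $\|v_i\|$.

\begin{enumerate}[label=(G\arabic*),leftmargin=*]
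\item The law of $g_i$ depends only on $(\uv,v_i)$. As a function of the finite-dimensional parameter $(\uv,v)$, it does not depend on $d$ and satisfies Assumption~\ref{as:loc}(iii)--(iv). The map $H$ does not depend on $v$, and $H$ and its first two derivatives have bounded moments of all orders. The same holds for the $w$ block, with parameter $\uv$ alone.
\item The gradient can be coupled with rows $\hat g_i=\xi_i\varsigma$ so that $\|g_i-\hat g_i\|_{16}\le C\|v_i\|$. Here the $\xi_i$ are i.i.d.\ standard Gaussians independent of the random vector $\varsigma\in\RR^q$, and $\hat g_i$ has the law with parameter $(\uv,0)$.
\item Assumption~\ref{as:loc}(ii) holds.
\end{enumerate}

Let $(\zeta_t)_{t\in\ZZ}$ be i.i.d.\ with parameter $(\uv,0)$. Let $D_t$ be the stationary row directions they produce, and let $S_t=\nabla_v\log\sfp_{\uv,0}(\zeta_t)$.

\begin{lemma}\label{lem:closure}
Assume \textup{(G1)--(G3)}, and suppose that the initialization is delocalized with $\uv(\theta_0)\Rightarrow\nu$. Then Assumptions~\ref{as:loc}--\ref{as:exit} hold for suitable sets $A_d$. We have $\Sigma=0$, and $\Psi$ is the right side of \eqref{eq:gpm} with
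\[
F=\sum\nolimits_{j\ge0}\EE[D_0S_{-j}^\top]\,G,\qquad\cD=\sum\nolimits_{h\in\ZZ}\EE[D_0D_h^\top].
\]
\end{lemma}

\begin{proof}
Let $\upsilon(\theta)=\sum_i\|v_i\|^4$. Since $\upsilon\le\tr G\cdot\max_i\|v_i\|^2$, we have $\upsilon(\theta_0)\to0$ in probability. Choose $\eta_d\to0$ with $\eta_d\ge1/\log d$ and $\upsilon(\theta_0)/\eta_d\to0$ in probability. The set $A_d=\{\upsilon<\eta_d\}$ is open and convex, and all rows are small on it. The map $\theta\mapsto(\uv,v_i)$ has bounded derivatives on $E^*$, so Assumption~\ref{as:loc} follows from (G1) and (G3). Below, $c>0$ may change from line to line. For Example~\ref{ex:adam} we first define $D_t$ with $\epsilon=\epsilon_d$; all bounds are uniform in $\epsilon$.

\emph{Step 1: projections.} Let $\rho_t,\hat\rho_t\in\RR^{d\times q}$ be the stationary first-layer directions built from $g$ and $\hat g$. By (G2) and Lemma~\ref{lem:corr}(c), their $i$th rows differ by at most $C\|v_i\|^c$ in $L^2$. Since $\sum_i\|v_i\|^2\le C$, H\"older's inequality gives
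\begin{equation}\label{eq:hat}
\|\rho_t-\hat\rho_t\|_2\le Cd^{1/2-c}.
\end{equation}
Given $(\varsigma_t)$, the rows of $\hat\rho$ are independent and, by oddness, centred. The $w$ block has fixed size. Hence, for every deterministic $e\in\RR^p$,
\begin{equation}\label{eq:proj}
\|\langle e,\rho(\tilde X_0)\rangle\|_2\le Cd^{1/2-c}\|e\| .
\end{equation}
Thus $s_n^f\le Cd^{-c}$ for every $f$ with bounded gradient, and $\Sigma_n\to0$ by Proposition~\ref{prop:rem}.

\emph{Step 2: the Hessian terms.} The only nonlinear statistics are $G_{ab}$ with $a,b\le q$. For these, the stationary mean of the first two terms of \eqref{eq:b} is the $(a,b)$ entry of
\[
\delta\bar\rho^\top\bar\rho+\delta\sum\nolimits_{h\in\ZZ}\EE[(\rho_0-\bar\rho)^\top(\rho_h-\bar\rho)],
\]
where $\bar\rho$ is restricted to the first layer. By \eqref{eq:hat} and $\EE\hat\rho_t=0$, the first term is $O(d^{-c})$ and the $h$th summand is $c_\delta\EE[D_0D_h^\top]+O(d^{-c})$. By Lemma~\ref{lem:corr}(a), both this summand and $\EE[D_0D_h^\top]$ are $O(\varrho^{|h|})$. So the total is $c_\delta\cD+O(d^{-c})$.

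\emph{Step 3: the response term.} By (G1) and Lemma~\ref{lem:corr}(b), the corrector of block $I$ is a $C^1$ function of $(\uv,v_i)$, or of $\uv$ alone for the $w$ block. Therefore
\[
|(\nabla_\theta\sfa)\rho|_I\le C(1+|x|_I)\bigl(\|\nabla\uv\,\rho\|+|\rho|_I\bigr).
\]
By \eqref{eq:proj}, the stationary mean of this is at most $Cd^{1/2-c}$. A bounded gradient $\nabla f$ has $\ell^1$ norm $O(\sqrt d)$. So the response term has mean $O(d^{-c})$.

\emph{Step 4: the mean direction.} The $i$th row of $\bar\rho$ is $\bar\rho_i=\Phi(\uv,v_i)$. By Lemma~\ref{lem:corr}(b), $\Phi$ has a locally Lipschitz gradient. By oddness, $\Phi(\uv,0)=0$. Apply \eqref{eq:LR} to $\rho(N_h)$ and let $h\to\infty$, using Lemma~\ref{lem:corr}(a). This gives $\nabla_v\Phi(\uv,0)=\sum_j\EE[D_0S_{-j}^\top]$. The $j$th term is $O(\varrho^j)$, because $S_{-j}$ is centred and independent of the last $j$ samples. Hence $\|\bar\rho_i\|\le C\|v_i\|$, and
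\[
\sum\nolimits_i\bar\rho_iv_i^\top=\nabla_v\Phi(\uv,0)\,G+O\Bigl(\sum\nolimits_i\|v_i\|^3\Bigr)=F+O(\sqrt{\eta_d}).
\]
The mean $\bar\rho_w$ is exactly a function of $\uv$. Steps 2--4 show that $\varepsilon_n\to0$.

\emph{Step 5: regularity of the drift.} Lemma~\ref{lem:corr}(b) shows that $F$ and $\bar\rho_w$ are locally Lipschitz. For $\cD$, let $D_t^h$ be the direction computed from only the last $h$ samples, and let $\cD^h=\sum_{t\in\ZZ}\EE[D_0^h(D_t^h)^\top]$. The terms with $|t|\ge h$ vanish by independence and oddness. By Lemma~\ref{lem:corr}(a), $\cD^h\to\cD$. The difference $\cD^{h+1}-\cD^h$ is a sum of $2h+1$ expectations of the functions
\[
D_0^{h+1}(D_t^{h+1})^\top-D_0^h(D_t^h)^\top,
\]
each of which depends on at most $2h+1$ samples. All moments of the factors and their derivatives are bounded. So Lemma~\ref{lem:corr}(a) and H\"older's inequality bound the brackets of these functions by $C\varrho^{ch}$. By Lemma~\ref{lem:diff}, $\cD^{h+1}-\cD^h$ has local Lipschitz constant $Ch^2\varrho^{ch}$. This is summable.

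For Example~\ref{ex:adam}, the series for $F$ and $\cD$ converge uniformly in $\epsilon$. Each term is continuous at $\epsilon=0$ by bounded convergence, since the stationary average of squared gradients is almost surely positive by \eqref{eq:vsmall}. The Lipschitz bounds are uniform in $\epsilon$, so the drift converges locally uniformly to its value at $\epsilon=0$.

\emph{Step 6: delocalization.} Apply \eqref{eq:decomp} to $f=\upsilon$, which has bounded derivatives on bounded sets. Step 4 gives $|\nabla\upsilon\,\bar\rho|\le C\upsilon$. The Hessian of $\upsilon$ is block diagonal with blocks $O(\|v_i\|^2)$, so the Hessian terms of \eqref{eq:b} have mean $O(\delta)$. With Step 3, we get $|\Psi_n^\upsilon|\le C\upsilon+Cd^{-c}$. Proposition~\ref{prop:rem}, Step 1 and Gr\"onwall's inequality yield
\[
\max\nolimits_{\ell\le N,\ \ell<\tau}\upsilon(\theta_\ell)\le e^{C(1+T)}\bigl(\upsilon(\theta_0)+O_\PP(d^{-c})\bigr)=o_\PP(\eta_d).
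\]
The function $\upsilon^{1/4}$ is $1$-Lipschitz. By \eqref{eq:step}, with high probability the step at time $\tau\le N$ increases it by at most $\delta^{1/4}=o(\eta_d^{1/4})$. This proves Assumption~\ref{as:exit}.
\end{proof}

\section{Spiked Tensor and Matrix PCA}\label{sec:pca}

\begin{proof}[Proof of Proposition~\ref{prop:pca}]
Put $\mathsf s=4kR^{2k-2}$, $\mathsf t=4k(k-1)R^{2k-4}$ and $\mathsf c=2k(R^{2k-2},-\lambda m^{k-1})^\top$. Differentiating the covariance of $W$, as in \cite[Section 8]{JS}, shows that in law
\[
g_i=\langle\mathsf c,v_i\rangle+\sqrt{\mathsf s}\,\xi_i+\sqrt{\mathsf t}\,\theta_i\xi_0,\qquad1\le i\le d,
\]
with independent standard Gaussians $\xi_0,\dots,\xi_d$. This gives (G2) with $\varsigma=\sqrt{\mathsf s}$.

For (G1), take $\zeta=g_i$. Its density is Gaussian, with mean and variance smooth in $(\uv,v)$ and with variance locally bounded below. The map $H$ is $g\mapsto(g,g^2)$ or $g\mapsto(g,g)$. The oscillation bound is Lemma~\ref{lem:osc}. For (G3), the map $\theta\mapsto\partial_i(\theta^{\otimes k})$ is Lipschitz in Frobenius norm on bounded sets, uniformly in $d$. So $g_i(\theta)-g_i(\theta')$ is Gaussian with mean and standard deviation $O(\|\theta-\theta'\|)$.

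The score is $S_t=\xi_t\mathsf c/\sqrt{\mathsf s}$, and the rules are invariant under scaling of the gradient when $\epsilon=0$. Lemma~\ref{lem:closure} therefore gives $F=\kappa_1\mathsf c^\top G/\sqrt{\mathsf s}$ and $\cD=\kappa_2$. This is \eqref{eq:pca}.

For standard Gaussians $\xi,\xi'$ with correlation $r$, we have $\EE[\xi\sign\xi']=r\sqrt{2/\pi}$ and $\EE[\sign\xi\sign\xi']=\frac2\pi\arcsin r$. This gives the formulas for Lion, and $\kappa_1>0$. For ADAM, sign symmetry gives $\EE[D_0\xi_{-j}]=(1-\beta_1)\beta_1^j\,\EE[\xi_{-j}^2/\sqrt v]$, where $v$ is the stationary average of the $\xi_t^2$. Again $\kappa_1>0$. Cauchy--Schwarz for $\sum_{t=1}^hD_t$ and $\sum_{t=1}^h\xi_t$, with $h\to\infty$, gives $\kappa_1^2\le\kappa_2$.

Finally, $y=R^2-m^2$ solves $\dot y=-2\sqrt k\kappa_1R^{k-1}y+c_\delta\kappa_2$, so $|m|\le R$ at all times. Then $dR^2/dt$ is positive for small $R$ and negative for large $R$. The solution stays in a compact subset of $\cO$, and Theorem~\ref{thm:main}(a) applies for every $T$.
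\end{proof}

\section{Gaussian Projective Models}\label{sec:gpm}

We prove Proposition~\ref{prop:gpm}. Write $\mu^j=V\mathsf c^j$ with fixed vectors $\mathsf c^j$, and let $\Pi=VG^{-1}V^\top$. Given $J=j$, we have $P\sim\cN(G\mathsf c^j,\sigma^2G)$. Jointly in law,
\begin{equation}\label{eq:x}
\sfx=VG^{-1}P+\sigma(1-\Pi)Z,\qquad Z\sim\cN(0,I_d)\text{ independent of }(J,P).
\end{equation}

We first check Assumption~\ref{as:loc}(ii) for all the rules. The moment bound follows from polynomial growth. Let $t=\|\theta-\theta'\|\le1$, and let $P,P'$ be the two projections of the same sample. Every $L^r$ norm of $P-P'$ is $O(t)$. The segment $[P,P']$ meets one of the hyperplanes only if $\|P-P'\|>\sqrt t$ or $P$ is within $\sqrt t$ of that hyperplane. Since $G$ is uniformly positive definite, this has probability $O(\sqrt t)$. Otherwise $P$ and $P'$ lie in the same convex cell, where the mean value theorem applies. H\"older's inequality gives
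\[
\|\psi_\theta-\psi_{\theta'}\|_{I,8}\le Ct+Ct^{1/32}.
\]

For the $w$ block we always take $\zeta=(J,P)$. Its density is smooth in $G$, with logarithmic derivatives that are polynomials in $P$. The map $H$ depends on the parameter only through $w$, in which it is $C^2$ with polynomial bounds.

\subsection{Verification for coordinatewise rules}

Take $\zeta=(J,P,\sfx_i)$. By \eqref{eq:x}, the conditional law of $\sfx_i$ given $(J,P)$ is
\[
\cN\bigl(v_i^\top G^{-1}P,\ \sigma^2(1-v_i^\top G^{-1}v_i)\bigr).
\]
For small $v_i$, the density of $\zeta$ is thus smooth in $(G,v_i)$, with polynomial logarithmic derivatives. As a function of $\zeta$, the gradient $g_i=\sfx_i\,\alpha(P,w,J)$ depends on the parameter only through $w$. In case (ii) it does not depend on the parameter at all. In that case $\Var(g_{i,a})\ge\frac12\sigma^2\EE\alpha_a^2$, which is positive and continuous in $G$, so Lemma~\ref{lem:osc} applies. This proves (G1).

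For (G2), take $\hat g_i=\sigma Z_i\alpha$ in \eqref{eq:x}, and note that $\sfx_i-\sigma Z_i=v_i^\top G^{-1}(P-\sigma V^\top Z)$. The score at $v=0$ is $S_t=\sigma^{-1}\xi_tG^{-1}P_t$. Lemma~\ref{lem:closure} now gives \eqref{eq:FD}, and Theorem~\ref{thm:main}(a) completes the proof.

\subsection{Verification for MUON}

Take $A_d=\RR^p$, and treat the first layer as one smooth block. Let $\zeta=(J,P,Z)$ and $H_\theta=\sfx\alpha^\top$, with $\sfx$ given by \eqref{eq:x}. The first two directional derivatives of $VG^{-1}$ and of $\Pi$ have bounded Frobenius norm. So the first two directional derivatives of $\sfx$ have bounded moments, as do $\sfx/\sqrt d$ and $\sfx-\sigma Z$. This proves Assumption~\ref{as:loc}(iii). It also gives
\begin{equation}\label{eq:dH}
\|\partial_eH_\theta\|_2\le C(\|e\|+\sqrt d\,\|e_w\|),
\end{equation}
where $e_w$ is the second-layer part of $e$.

The stationary momentum is $M_t=\sum_jb_j\sfx_{t-j}\alpha_{t-j}^\top$. In every $L^r$ we have $\langle\sfx_t,\sfx_{t'}\rangle/d=\sigma^2\mathbf 1_{t=t'}+O(d^{-1/2})$, and hence $M_t^\top M_t/d=C_t+O(d^{-1/2})$. On the positive semidefinite cone, $\sfR$ and each of its derivatives are bounded. It follows that $\|\rho_t-\hat\rho_t\|_2\le C$, where
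\[
\hat\rho_t=\sigma\sum\nolimits_jb_jZ_{t-j}\alpha_{t-j}^\top\,\sfR(C_t).
\]
Given $(J_t,P_t)_{t\in\ZZ}$, the rows of $\hat\rho$ are independent and centred, and each row has the law of $(D_t)$. So Steps 1 and 2 of Lemma~\ref{lem:closure} apply unchanged. In place of Step 4 we have
\[
\EE[\rho_0^\top V]=\sum\nolimits_jb_j\EE[\sfR(C_0)\alpha_{-j}P_{-j}^\top]+O(d^{-1/2})=F+O(d^{-1/2}).
\]
Both $D_t$ and $\sfR(C_t)\sum_jb_j\alpha_{t-j}P_{t-j}^\top$ are smooth directions in the sense of Definition~\ref{def:alg}, applied to finite-dimensional moving averages with rates $\beta$ and $\beta^2$. Use the representation $\zeta=(J,P,\xi)$ for these averages. Then Lemma~\ref{lem:corr} gives the decay of $\EE[D_0D_h^\top]$ needed in Step 2, and Step 5 shows that $F$, $\cD$ and $\bar\rho_w$ are locally Lipschitz.

Only the response term remains. Its $w$ block has mean $O(\delta\sqrt d)$ by Lemma~\ref{lem:corr}(b). For the first layer, let $Q\in\RR^{d\times q}$ be deterministic with bounded norm. We must bound $\delta\,\pi_\theta\langle Q,\partial_e\sfa(\theta,x)\rangle$ at $e=\rho(x)$. In \eqref{eq:series}, the terms with $h>C\log d$ contribute $O(d^{-1})$ by Lemmas~\ref{lem:diff} and~\ref{lem:corr}(a). The rest is a sum of $O(\log^2d)$ terms of the form
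\[
\pm\partial_e\EE_\theta\langle Q,\rho(N_h+\beta^hy)\rangle,\qquad h=O(\log d),
\]
where $y$ is zero or the first-layer part of $x$. We know that $\rho$ is Lipschitz, that $|\langle Q,\rho(M)\rangle|\le C\|Q^\top M\|$, and that $\|Q^\top N_h\|_2\le C$ for all $h\le\infty$. By \eqref{eq:LR} and \eqref{eq:dH}, each term is therefore at most
\[
C(\|e\|+\sqrt d\,\|e_w\|)+Ch\|e\|(1+\|Q^\top y\|).
\]
Under $\pi_\theta$, the variables $\|e\|/\sqrt d$, $\|e_w\|$ and $\|Q^\top y\|$ are bounded in $L^2$. So the response term has mean $O(d^{-1/2}\log^3d)$. This verifies Assumption~\ref{as:close}, and Theorem~\ref{thm:main}(a) applies. \qed

\section{Examples of Compatible Rough Algorithms}\label{sec:alg}

The gradient of a ReLU unit vanishes with positive probability, so a density for the gradient cannot be assumed. The memory of the algorithm supplies the anti-concentration instead.

\begin{lemma}\label{lem:osc}
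Consider a rough rule on a block of bounded size. Suppose that each gradient coordinate $g$ in the block satisfies $\Var g\ge c>0$ and $\|g\|_4\le C$. Then $\pi_\theta(\osc_{I,\varepsilon})\le C'\varepsilon^\gamma$ for $0<\varepsilon\le1$. The constants $C'$ and $\gamma>0$ depend only on $c$, $C$, $\beta_1$, $\beta_2$ and the block size.
\end{lemma}

\begin{proof}
It suffices to treat one coordinate. Let $(g_j)_{j\ge0}$ be the past gradients, let $(g_j')$ be an independent copy, and put $z_j=|g_j-g_j'|/2$. By the Paley--Zygmund and Markov inequalities, there is $a\in(0,1)$ with
\[
\PP(|g_j|\ge a)\ge a,\qquad\PP(a\le z_j\le1/a)\ge a .
\]

\emph{ADAM.} The stationary value of $v$ is at least $(1-\beta_2)\beta_2^jg_j^2$ for every $j$. So $v<(1-\beta_2)\beta_2^ha^2$ has probability at most $(1-a)^h$. Hence, for some $\gamma_0>0$,
\begin{equation}\label{eq:vsmall}
\PP(v<t)\le C't^{\gamma_0}.
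\end{equation}
For $t\le1$, the truncated direction is $(C'/t)$-Lipschitz on $\{v\ge t\}$, uniformly in $\epsilon\ge0$. Thus $\osc_{I,\varepsilon}\le C'\sqrt\varepsilon$ on $\{v\ge2\sqrt\varepsilon\}$. The claim follows from \eqref{eq:vsmall} and the boundedness of $\rho$.

\emph{Lion and Signum.} The oscillation vanishes unless $|\sum_jc_jg_j|\le C'\varepsilon$, so we need a small-ball bound. We use the standard reduction to random signs. Given the unordered pairs $\{g_j,g_j'\}$, each $g_j$ is the midpoint of its pair plus $\pm z_j$, with independent fair signs.

Choose $j_0\ge1$ with $\beta_2^{j_0}\le a^2/4$. Call $j\in\{j_0,2j_0,\dots,hj_0\}$ \emph{good} if $a\le z_j\le1/a$, and condition also on the signs at all other indices. From one good index to the next, $c_jz_j$ drops by a factor of at least four. So two sign patterns that first differ at the good index $j$ give sums that differ by at least
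\[
2c_jz_j(1-\tfrac13)\ge a\,c_{hj_0}.
\]
An interval shorter than $a\,c_{hj_0}$ contains at most one of these sums. Its probability is therefore at most
\[
\EE\,2^{-\#\{\text{good }j\}}\le(1-a/2)^h .
\]
Since $c_{hj_0}$ is a positive constant times $\beta_2^{hj_0}$, this is a polynomial small-ball bound.
\end{proof}

\end{document}
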